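# Minimax Regret of LQ Adaptive Control Under Database Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database attack alters the stored records from which an adaptive controller learns, and leaves its sensors and actuators intact. For linear quadratic control over $T$ steps, Chekan and Langbort bounded the regret under $N$ alterations of size $\Lambda$ to the stored states by $O((\Lambda\sqrt N)^p\sqrt T)$, where $p$ may grow with the dimension. We determine the optimal rate, for an attacker who may also alter the stored inputs. Suppose that at most $N$ records are altered, the states by at most $\Lambda_x$ and the inputs by at most $\Lambda_u$. With Gaussian noise and a known stabilizing gain, the minimax regret is, up to constant factors,
$$\sqrt T+\min\Big\{\Lambda_x^2,\ \Lambda_u^2,\ N\sqrt{\log(eT/N)}\Big\}.$$
The upper bound $O(\sqrt T+\min\{\Lambda_x,\Lambda_u\}^2)$ requires neither Gaussian noise nor a stabilizing gain. In the original attack model it gives regret $O(\sqrt T)$, whatever the number and size of the alterations.

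## 1 Introduction

A controller that learns its plant depends on its past measurements as well as on its present ones. When these are kept in a remote store, an intruder can degrade the closed loop without touching a sensor. Chekan and Langbort [1] named this a *database attack* and studied it for the linear quadratic (LQ) regulator with $n$ states and $m$ inputs. By widening the confidence set of the optimistic algorithm of [2], they obtained regret
$$O\big((\Lambda\sqrt N)^p\sqrt T\big),\qquad p<2+2(n+m+1),\tag{1}$$
when $N$ stored states are each moved by at most $\Lambda$. We know of no later improvement of (1), and of no lower bound in terms of the attack budget.

We show that the price of the attack is additive, and we find it up to constants. The setting has two main features.

- **The plant is learned online from one trajectory.** Without attacks, regret of order $\sqrt T$ is attainable up to logarithms [2–5] and is unavoidable [5, 6]. We obtain $O(\sqrt T)$ even when every stored state and input is moved by as much as $T^{1/4}$, and this threshold is sharp.

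- **The feedback sees the true state, but the past is available only through the database.** Other work on poisoned control data designs attacks [7, 8] or relies on a protected part of the data [9]. Robust identification from corrupted trajectories is studied in [10, 11], without a control cost. Learning over a rate-limited link is treated in [12], where the plant side learns the model from its own data. Here the plant side has no memory.

The main new device is an experiment that tests candidate parameter values one after another. It uses the plant itself to remember whether a test is still running. Only a nearly correct candidate triggers a pulse too large to hide, so the estimate is encoded in the *time* of that pulse. Signalling through a plant goes back to Witsenhausen [14], and the use of timing to carry information appears in [15, 16]. Our initial experiment adapts the growing pulses of Chen and Hazan [13]. Against a few large alterations, we combine the dithered certainty equivalence of [4, 5] with Huber's loss [17].

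The lower bound uses plants that look alike in closed loop [5, 18], together with the Gaussian coupling in [19]. One step shows that a memoryless feedback of limited energy cannot keep two noisy trajectories apart for long. Polyanskiy and Wu [20] study a related loss of information.

Section 2 collects facts about the LQ problem. Section 3 defines the attack and states the lower bound, which is proved in the Appendix. Section 4 gives the algorithms and ends with the main theorem.

## 2 A review of the LQ problem and its regret

The plant and the cost are
$$x_{t+1}=A_*x_t+B_*u_t+w_{t+1},\qquad x_0=0,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
where $Q\succeq0$ and $R\succ0$ are known and $\Theta_*=(A_*,B_*)\in\mathbb R^{n\times(n+m)}$ is not.

**Assumption 1.** $\Theta_*$ lies in a known compact set $S$. For every $(A,B)\in S$, the pair $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable.

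**Assumption 2.** States and inputs are adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_t$, the vector $w_{t+1}$ has mean zero, covariance $I$, and $L$-sub-Gaussian coordinates.

These follow [1], except that we take $S$ closed. Closedness guarantees the bounds on the Riccati solution used there, and it makes controllability uniform over $S$. We do not need the optimal closed loop to be a contraction. The next assumption is used only where stated.

**Assumption 3.** A gain $K_s$ is known for which $A+BK_s$ is Schur stable for all $(A,B)\in S$.

Let $P(\Theta)\succ0$ be the stabilizing solution of the Riccati equation, and let $K(\Theta)=-(R+B^\top PB)^{-1}B^\top PA$ and $K_*=K(\Theta_*)$. As in [1, 2], our regret bounds hold with high probability. We write
$$R_T=\sum_{t<T}c_t-T\operatorname{tr}P(\Theta_*),\qquad V_T=\sum_{t<T}\|u_t-K_*x_t\|^2 .$$

Throughout, $\delta\in(0,1)$ and $\ell=\log(e/\delta)\le T$. Positive constants $c,C,C_1,\dots$ depend only on $n,m,S,Q,R,L$, and on $K_s$ when it is used. Unnumbered constants may change from line to line. The $i$th coordinate of $x$ is $x^{(i)}$, and minimizers are chosen measurably.

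By Hölder's inequality, $w_{t+1}$ is conditionally sub-Gaussian as a vector. Chernoff's method then gives each of the following with conditional probability at least $1-e^{-y}$ given $\mathcal F_{t_0}$, for $y\ge1$:
$$\sum_{t_0<t\le t_1}\|w_t\|^2\le C(t_1-t_0+y),\qquad \Big\|\sum_{t_0<t\le t_1}F^{t_1-t}w_t\Big\|^2\le Cy,\tag{2}$$
$$\Big|\sum_{t_0\le t<t_1}a_t^\top w_{t+1}\Big|\le C\gamma\sum_{t_0\le t<t_1}\|a_t\|^2+Cy/\gamma.\tag{3}$$
Here $F$ is $\mathcal F_{t_0}$-measurable with $\|F^k\|\le C\rho^k$ for a constant $\rho<1$, the sequence $a_t$ is adapted, and $\gamma>0$ is fixed. Enlarging $C$ divides the failure probability by any prescribed constant. We therefore intersect boundedly many such events without comment.

**Lemma 1.** The map $K$ is Lipschitz on $S$. There are $\epsilon_0>0$ and $\rho<1$ such that $\|(A+BK(\Theta'))^k\|\le C\rho^k$ whenever $\Theta=(A,B)$ and $\Theta'$ lie in $S$ and $\|\Theta-\Theta'\|\le\epsilon_0$.

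*Proof.* At the stabilizing solution, the derivative of the Riccati equation in $P$ is $X\mapsto X-F^\top XF$ with $F=A+BK(\Theta)$. This map is invertible. By the implicit function theorem, $P$ and $K$ are smooth near $S$, hence Lipschitz on $S$. The matrices $A+BK(\Theta)$ form a compact set of stable matrices, and a small compact neighbourhood of this set is uniformly exponentially stable. ∎

Call a gain *safe* if it equals $K(\Theta')$ for some $\Theta'\in S$ within $\epsilon_0$ of $\Theta_*$, or equals $K_s$ under Assumption 3. If $K$ is safe and $u_t=Kx_t+v_t$ on $[t_0,t_1)$, Young's convolution inequality gives
$$\sum_{t=t_0}^{t_1}\|x_t\|^2\le C\Big(\|x_{t_0}\|^2+\sum_{t_0\le t<t_1}\big(\|v_t\|^2+\|w_{t+1}\|^2\big)\Big).\tag{4}$$

The next lemma reduces both the upper and the lower bounds to bounds on $V_T$.

**Lemma 2.** Let $R_T^\circ$ be the regret of the feedback $u=K_*x$ driven by the same noise. For any adapted inputs, with probability at least $1-\delta$,
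$$cV_T-C\ell\le R_T-R_T^\circ\le C(V_T+\ell),\qquad |R_T^\circ|\le C\sqrt{T\ell}.$$

*Proof.* Put $P=P(\Theta_*)$, $\Sigma=R+B_*^\top PB_*$ and $\nu_t=u_t-K_*x_t$. Completing squares in the Riccati equation gives
$$R_T=\sum_{t<T}\nu_t^\top\Sigma\nu_t-x_T^\top Px_T+\sum_{t=1}^T\Big(2(x_t-w_t)^\top Pw_t+w_t^\top Pw_t-\operatorname{tr}P\Big).\tag{5}$$
Write $x_t=x_t^\circ+y_t$, where $x^\circ$ is the state under $u=K_*x$. Then $y_0=0$, $y_{t+1}=(A_*+B_*K_*)y_t+B_*\nu_t$, and $\sum_{t\le T}\|y_t\|^2\le CV_T$. By (5),
$$R_T-R_T^\circ=\Big[\sum_{t<T}\nu_t^\top\Sigma\nu_t-y_T^\top Py_T\Big]-2y_T^\top Px_T^\circ+2\sum_{t=1}^Ty_t^\top Pw_t.$$

The bracket is at most $CV_T$. It equals the cost of the noiseless trajectory $y_t$ with inputs $\tilde u_t=K_*y_t+\nu_t$. Choose $G_o$ so that $A_*-G_oQ^{1/2}$ is stable, and write
$$y_{t+1}=(A_*-G_oQ^{1/2})y_t+G_oQ^{1/2}y_t+B_*\tilde u_t.$$
This shows that $\sum_{t<T}(\|y_t\|^2+\|\tilde u_t\|^2)$ is at most $C$ times that cost, uniformly over $S$ by compactness. The bracket is therefore at least $cV_T$.

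By (2) and (3), the other two terms are at most $C\gamma V_T+C\ell/\gamma$ in absolute value. Taking $\gamma$ to be a small constant proves the first claim. For the second, apply (5) with $\nu=0$. Use (2), (4), (3) with $\gamma=\sqrt{\ell/T}$, and Bernstein's inequality for the sub-exponential martingale differences $w_t^\top Pw_t-\operatorname{tr}P$. ∎

## 3 Database Attacks and Unavoidable Performance Loss

As in [1], the controller consists of an estimator and a feedback block, and the past is kept in a database. At time $t$:

1. The estimator reads the stored records $(\bar x_s,\bar u_s)$, $s<t$. It may also draw a random variable $\xi_t$, independent of $\mathcal F_{t-1}$, of $w_t$ and of what it reads.
2. From all its reads and draws so far, it selects a measurable law $\pi_t:\mathbb R^n\to\mathbb R^m$.
3. The feedback block applies $u_t=\pi_t(x_t)$ to the true state, and the record $(x_t,u_t)$ is stored.

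Between steps the attacker may rewrite stored records. It knows $\Theta_*$, the algorithm and the whole past, including past draws. The reads and the draw at time $t$ are $\mathcal F_t$-measurable. An *$(N,\Lambda_x,\Lambda_u)$-attack* alters at most $N$ distinct records, and it always keeps
$$\|\bar x_s-x_s\|\le\Lambda_x,\qquad \|\bar u_s-u_s\|\le\Lambda_u.$$
Here $1\le N\le T$ and $\Lambda_x,\Lambda_u\in[0,\infty]$. The controller knows $T$ and these budgets. We set
$$\Lambda=\min\{\Lambda_x,\Lambda_u\},\qquad \mathcal L=\log(eT/N).$$

The attack of [1] is the case $\Lambda_u=0$. The algorithm there also passes the true current state to the estimator, which ours do not need. Our lower bound allows $u_t$ to depend on $x_t$ in any way, but it does not allow true states to be retained outside the database. Some such restriction is necessary, since a protected copy of the least-squares statistics would make the database irrelevant.

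**Theorem 3.** Let Assumption 1 hold, let $S$ have nonempty interior, and let the noise be i.i.d. $\mathcal N(0,I)$. There are constants $c,T_0$ with the following property. For all $T\ge T_0$, all budgets and every controller, there are $\Theta_*\in S$ and an $(N,\Lambda_x,\Lambda_u)$-attack such that
$$\mathbb P\Big(R_T\ge c\big(\sqrt T+\min\{\Lambda^2,N\sqrt{\mathcal L}\}\big)\Big)\ge0.09 .$$

The proof is in the Appendix. The attacker simulates a nearby plant and copies its trajectory into the database. The two plants are coupled so that few records differ.

## 4 Attack-Resilient Algorithms

### 4.1 Estimation Under Attacks of Bounded Size

In this subsection $\Lambda<\infty$, and every record may be altered. We begin with an experiment of constant length that needs no stabilizing gain.

**Pulse experiment.** Fix an amplitude $\alpha>0$ and a large constant $\kappa\ge2$. Number the triples $(i,j,k)$ with $1\le i\le n$, $1\le j\le m$, $0\le k\le n$ by $p=1,2,\dots$. For each $p$ in turn, apply

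- $u=\alpha\kappa^p\mathbf e_j$ for one step,
- then $u=0$ for $k$ steps,
- then $u=x^{(i)}\mathbf e_1$ for one step.

Let $y_p$ be the value of $x^{(i)}$ at this last step. It appears in both the state and the input of that record, so the estimator can read a value $\bar y_p$ with $|\bar y_p-y_p|\le\Lambda$. Let $\Phi_p(\Theta)$ be the value of $y_p/(\alpha\kappa^p)$ for the noiseless plant $\Theta$. The output is a minimizer $\Theta_1\in S$ of $\max_p|\Phi_p(\Theta)-\bar y_p/(\alpha\kappa^p)|$.

**Lemma 4.** With probability at least $1-\delta$, all states and inputs of the experiment, including the final state, have norm at most $C(\alpha+\sqrt\ell)$, and
$$\|\Theta_1-\Theta_*\|\le C(\Lambda+\sqrt\ell)/\alpha .$$

*Proof.* The experiment is a linear time-varying system of constant duration, driven by the pulses and the noise. By (2), the noise contributes at most $C\sqrt\ell$ to each signal. This gives the first claim.

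By superposition,
$$\Phi_p(\Theta)=(A^kB)_{ij}+\sum_{q<p}\kappa^{q-p}\chi_{pq}(\Theta),$$
where the polynomials $\chi_{pq}$ do not depend on $\alpha$ or $\kappa$. The sum has Lipschitz constant at most $C/\kappa$ on $S$.

Let $\mathcal C=(B,AB,\dots,A^{n-1}B)$. Its $n$th singular value is bounded below on $S$. For two plants in $S$,
$$(A-A')\mathcal C=(A\mathcal C-A'\mathcal C')-A'(\mathcal C-\mathcal C').$$
Hence $\|\Theta-\Theta'\|\le C\max_{k\le n}\|A^kB-A'^kB'\|$. For large $\kappa$ it follows that $\|\Theta-\Theta'\|\le C\max_p|\Phi_p(\Theta)-\Phi_p(\Theta')|$ on $S$. Both $\Theta_*$ and $\Theta_1$ fit the data to within $C(\Lambda+\sqrt\ell)/\alpha$, which proves the second claim. ∎

For accuracy $\epsilon$, this experiment spends energy of order $(\Lambda^2+\ell)/\epsilon^2$. We use it only to reach constant accuracy. The next experiment reduces the energy to order $\Lambda^2+\ell/\epsilon^2$.

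Put $\beta=\frac14\min_S\|B\|>0$, and decrease $\epsilon_0$ so that $\epsilon_0\le\beta$. Take $\alpha=C(\Lambda+\sqrt\ell)$, with $C$ so large that Lemma 4 gives $\|\Theta_1-\Theta_*\|\le\epsilon_0/2$. Write $\Theta_1=(A_1,B_1)$ and
$$K_1=K(\Theta_1),\qquad F=A_*+B_*K_1,\qquad G(\lambda)=(\lambda I-F)^{-1}B_* .$$

Let $\tilde v_1,\dots,\tilde v_m$ be orthonormal right singular vectors of $B_1$, with a leading one first. Set $v_1=\tilde v_1$ and $v_j=\tilde v_1+\tilde v_j$ for $j\ge2$. These vectors form a basis with bounded condition number, and
$$1\le\|v_j\|\le\sqrt2,\qquad \|B_*v_j\|\ge2\beta .$$

Let $\lambda_k=\lambda_0+k$ for $0\le k\le n$. The constant $\lambda_0\ge2$ is large, and in particular exceeds $\|F\|+2\|B_*\|+1$ for all $\Theta_*,\Theta_1\in S$. We shall estimate the numbers
$$g=(G(\lambda_k)v_j)^{(i)}\in[-1,1].$$
Define
$$a=(T\ell)^{1/4},\qquad \epsilon=\sqrt\ell/a\le1,\qquad W=C_W\sqrt{\ell+a},\qquad \Gamma=C_\Gamma(\Lambda+a).$$
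The constants $\lambda_0,C_W,C_h,C_\Gamma,C_r$ are chosen large, in that order.

**Timing experiment.** For each $(i,j,k)$, write $\lambda=\lambda_k$ and $v=v_j$. Let $H$ be the least integer with $\lambda^H\ge\max\{a,W\}$, so that $a\le\lambda^H\le Ca$. Run one *trial* for each candidate $\gamma\in\epsilon\mathbb Z\cap[-1,1]$.

A trial starts with a rest of $\lceil C_r\log\Gamma\rceil$ steps under $u=K_1x$. It continues with steps $s=0,\dots,H$ under
$$u=K_1x+\theta_s\mathbf 1\{x\in\mathcal X_s\}\,v,\qquad \theta_s=\lambda^s\ \ (s<H),\qquad \theta_H=\Gamma .$$
If $\lambda^s<W$, then $\mathcal X_s=\mathbb R^n$. Otherwise step $s$ is called *tested*, and
$$\mathcal X_s=\Big\{x:\ \|x\|\ge\beta\lambda^{s-1},\ \ |x^{(i)}-\gamma\lambda^s|\le C_h\sqrt{\ell+H-s}\Big\}.$$
One more rest follows the last trial. Each of these laws depends only on the clock, on $\Theta_1$ and on the current state.

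The estimator then reads the database. If $\Lambda=\Lambda_u$, it accepts $\gamma$ when the stored input of step $H$ has norm at least $\Gamma/2$. Otherwise it accepts $\gamma$ when the next stored state has norm at least $\beta\Gamma$. It estimates $g$ by an accepted candidate, or by $0$ if there is none.

These values determine estimates $\hat G_k$ of $G(\lambda_k)$. The output $\Theta_2$ minimizes
$$\max_k\big\|\lambda_k\hat G_k-A\hat G_k-B(K_1\hat G_k+I)\big\|\tag{6}$$
over those $(A,B)\in S$ within $\epsilon_0/2$ of $\Theta_1$.

**Lemma 5.** On the event of Lemma 4, the following hold with conditional probability at least $1-\delta$. The squared norms of the states and inputs of the timing experiment, including the final state, sum to at most $C\Gamma^2$. Moreover,
$$\|\Theta_2-\Theta_*\|\le\min\{\epsilon_0,C\epsilon\}.$$

*Proof.* For a trial, put $D=|\gamma-g|/\epsilon\le2a$. Index its states by $s$, and say that it is *active* at step $s$ if $x_s\in\mathcal X_s$. Write $x_s=y_s+\zeta_s$, where $y_s$ is the response, through $F$, to the inputs added during this trial.

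*Step 1: the remainder.* The initial state of the experiment has norm at most $C\Gamma$. The inputs added in any one trial have norms summing to at most $C\Gamma$. For large $C_r$, the rests therefore make the initial state and all earlier trials contribute at most $1$ to $\|\zeta_s\|$.

What remains of $\zeta_s$ is a response to noise. Apply (2) with $y=\ell+\sqrt D+|H-s|$. The sum of $e^{-\sqrt D-|H-s|}$ over trials and steps is bounded by a constant. With the required probability, all trials therefore satisfy
$$\|\zeta_s\|^2\le C\big(\ell+\sqrt D+|H-s|\big),\qquad 0\le s\le H+1,\tag{7}$$
where $C$ does not depend on $C_W$. Since $H\le1+a+W$, taking $C_W$ large gives $\|\zeta_s\|\le\beta W/(4\lambda)$.

*Step 2: a stopped trial stays stopped.* The inputs added before step $s$ contribute at most $C_1\lambda^{s-1}$ to $\|y_{s+1}\|$, where $C_1$ does not depend on $\lambda\ge2$. Take $\lambda_0\ge4C_1/\beta$. If step $s+1$ is tested, then also $\|\zeta_{s+1}\|\le\beta\lambda^s/4$. Consequently
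$$\|x_{s+1}\|\ge\tfrac32\beta\lambda^s\ \text{ if the trial is active at }s,\qquad \|x_{s+1}\|\le\tfrac12\beta\lambda^s\ \text{ otherwise}.$$
The first condition in $\mathcal X_{s+1}$ thus holds exactly when the trial was active at step $s$. In particular, a trial active at some step was active at all earlier ones.

If a trial is active at all steps before $s\le H$, then $y_s=(\lambda^sI-F^s)G(\lambda)v$. By (7),
$$|x_s^{(i)}-g\lambda^s|\le C\big(\ell+\sqrt D+H-s\big)^{1/2}.\tag{8}$$

*Step 3: which trials survive.* Some candidate has $D\le1$. Since $\epsilon\lambda^H\le C\sqrt\ell$, induction using (8) shows that its trial stays active through step $H$ when $C_h$ is large.

Conversely, suppose a trial is active at a tested step $s=H-q$. Combining (8), the second condition in $\mathcal X_s$, and $\epsilon\lambda^H\ge\sqrt\ell$, we get $D\le C\lambda^q(D^{1/4}+\sqrt{1+q})$. Hence
$$D\le C\lambda^{4q/3}.\tag{9}$$
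At most $C\lambda^{4q/3}$ candidates are therefore active at that step. In particular, boundedly many reach the final pulse $\Gamma v$, and each of them is within $C\epsilon$ of $g$.

*Step 4: decoding.* Without the final pulse, $\|u_H\|$ and $\|x_{H+1}\|$ are at most $Ca$. With it, they are at least $\Gamma-Ca$ and $2\beta\Gamma-Ca$, respectively. For large $C_\Gamma$, alterations of size $\Lambda$ cannot change the decision. The accepted candidates are exactly those that reach the final pulse, so $\|\hat G_k-G(\lambda_k)\|\le C\epsilon$.

*Step 5: energy.* There are at most $C/\epsilon$ trials. The inputs added at untested steps have total energy at most
$$CW^2/\epsilon\le C(\ell+a)a/\sqrt\ell\le Ca^2.$$
By (9), those added at tested steps before $H$ have energy at most
$$C\sum_{q\ge1}\lambda^{4q/3}\lambda^{2(H-q)}\le Ca^2$$
for each $(i,j,k)$. The final pulses have energy at most $C\Gamma^2$. The experiment lasts at most $Ca\log\Gamma\le C\Gamma^2$ steps. The first claim now follows from (2) and (4).

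*Step 6: recovering the plant.* Let
$$Z_k=\begin{pmatrix}G(\lambda_k)\\K_1G(\lambda_k)+I\end{pmatrix},\qquad Z=(Z_0,\dots,Z_n).$$
Then $\Theta_*Z_k=\lambda_kG(\lambda_k)$. Thus (6) is at most $C\epsilon$ at the feasible point $\Theta_*$, and hence at $\Theta_2$. It follows that $\|(\Theta_2-\Theta_*)Z\|\le C\epsilon$.

We claim that $Z$ has full row rank. After an invertible row operation, a left null vector is a pair $(p,q)$ with $p^\top G(\lambda_k)+q^\top=0$ for all $k$. The polynomial
$$p^\top\operatorname{adj}(\lambda I-F)B_*+q^\top\det(\lambda I-F)$$
then has degree at most $n$ and $n+1$ roots, so it vanishes. Its leading coefficient gives $q=0$. Then $p^\top F^sB_*=0$ for all $s$, and controllability gives $p=0$.

The matrix $Z$ depends continuously on $(\Theta_*,\Theta_1)\in S^2$, so its $(n+m)$th singular value is bounded below. This gives $\|\Theta_2-\Theta_*\|\le C\epsilon$. The bound $\epsilon_0$ follows from the constraint on $\Theta_2$. ∎

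> **Algorithm 1.** Run the pulse experiment, then the timing experiment. Apply $u_t=K(\Theta_2)x_t$ until time $T$.

### 4.2 Estimation Under a Bounded Number of Attacks

We now allow alterations of any size and use Assumption 3. Let $b\ge1$ be a constant fixed in the proof of Lemma 6, and put $\tau_0=2\max\{b,L\}$. Take $\tau=\tau_0$ if the noise coordinates are known to be conditionally symmetric, and $\tau=\tau_0\sqrt{\mathcal L}$ otherwise.

Divide time into epochs $[t_k,t_{k+1})$, $k\ge0$, of lengths
$$M_k=2^k\big\lceil C_2\big(\sqrt{T\ell}+\tau N\sqrt{\mathcal L}\big)\big\rceil .$$
The large constant $C_2$ is chosen last. Call epoch $k$ *complete* if $t_{k+1}<T$. For a complete epoch, define
$$\ell_k=\ell+\log(T/M_k),\qquad \sigma_k^2M_k=\sqrt{M_k\ell_k}+\tau N/\sqrt{\mathcal L}.$$
In the last epoch set $\sigma_k=0$. For complete epochs,
$$\ell_k/M_k\le2/C_2,\qquad \tau N\sqrt{\mathcal L}/M_k\le1/C_2,\qquad \sigma_k\le1.\tag{10}$$
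Let $h_\tau$ be Huber's loss, whose derivative $\psi$ clips its argument to $[-\tau,\tau]$.

> **Algorithm 2.** Start with $\hat K_0=K_s$. In epoch $k$, apply $u_t=\hat K_kx_t+\sigma_k\xi_t$, with $\xi_t$ uniform on $\{-1,1\}^m$. After a complete epoch:
>
> 1. From the database, form $\bar\phi_t=\big(\bar x_t,\ (\bar u_t-\hat K_k\bar x_t)/\sigma_k\big)$.
> 2. For each $i\le n$, minimize over $g\in\mathbb R^{n+m}$
> $$\bar{\mathcal H}_i(g)=\sum_{t=t_k}^{t_{k+1}-2}\mathbf 1\{\|\bar\phi_t\|\le b\}\,h_\tau\big(\bar x_{t+1}^{(i)}-g^\top\bar\phi_t\big).$$
> 3. Stack the minimizers as the rows of $(\hat F,\sigma_k\hat B)$. Let $\hat\Theta_{k+1}$ be a point of $S$ nearest to $(\hat F-\hat B\hat K_k,\hat B)$, and set $\hat K_{k+1}=K(\hat\Theta_{k+1})$.

Let $N_k$ be the number of altered records in epoch $k$, and put $N_k'=N_k+NM_k/T$. Over the complete epochs, $\sum_kN_k'\le2N$.

**Lemma 6.** There is a constant $C_3$ with the following property. Suppose epoch $k$ is complete, $\hat K_k$ is safe and $\|x_{t_k}\|^2\le C_3M_k$. Then, with conditional probability at least $1-e^{-\ell_k}/4$,
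$$\sum_{t=t_k}^{t_{k+1}}\|x_t\|^2\le CM_k,\qquad \|x_{t_{k+1}}\|^2\le C_3M_{k+1},$$
$$\|\hat\Theta_{k+1}-\Theta_*\|^2\le \frac C{M_k}\Big(\sqrt{M_k\ell_k}+\tau\sqrt{\mathcal L}\,N_k'\Big).\tag{11}$$
These constants do not depend on $C_2$, once it is large enough.

*Proof.* Write $M=M_k$. By (2) and (10), the noise in the epoch has energy at most $CM$. The first bound follows from (4). Also $\|x_{t_{k+1}}\|\le C\rho^M\|x_{t_k}\|+C\sqrt M$, which gives the second when $C_3$ and $M$ are large.

Let $\phi_t=(x_t,\xi_t)$, and let $g_*^\top$ be the $i$th row of $(A_*+B_*\hat K_k,\sigma_kB_*)$. Then $x_{t+1}^{(i)}=g_*^\top\phi_t+w_{t+1}^{(i)}$. Let $\mathcal H_i$ be the objective computed from the true records.

*Curvature.* Fix a unit vector $v$ and $t>t_k$. Given $\mathcal F_{t-1}$, the variable $v^\top\phi_t$ has variance $1$ and bounded fourth central moment. By the Paley–Zygmund inequality, $|v^\top\phi_t|\ge1/2$ with conditional probability at least a constant $p>0$.

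Choose $b$ so large that the energy bounds leave at most $pM/4$ indices with $\|\phi_t\|>b$ or $\|w_{t+1}\|>b$. Call the other indices *good*. Apply Azuma's inequality on a $1/(4b)$-net of the unit sphere. Except with probability $Ce^{-cM}$, each net vector has $|v^\top\phi_t|\ge1/2$ at $pM/2$ or more indices. By (10), this failure probability is small enough.

Every unit vector then has $|v^\top\phi_t|\ge1/4$ at $pM/4$ or more good indices. For $\|g-g_*\|\le1$, the residual at a good index is at most $2b\le\tau$, so its summand is quadratic. Hence $\mathcal H_i$ is $cM$-strongly convex on that ball.

*Gradient.* We have
$$\nabla\mathcal H_i(g_*)=-\sum_t\mathbf 1\{\|\phi_t\|\le b\}\,\psi(w_{t+1}^{(i)})\,\phi_t.$$
Since $|\psi(w)|\le|w|$, the conditionally centred variables $\psi(w^{(i)}_{t+1})$ are sub-Gaussian, uniformly in $\tau$. Their conditional means vanish in the symmetric case. Otherwise these means are at most $Ce^{-\tau^2/(2L^2)}\le CN/T$ in absolute value. With the required probability,
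$$\|\nabla\mathcal H_i(g_*)\|\le C\big(\sqrt{M\ell_k}+NM/T\big).$$

*Attack.* An altered record affects at most two summands, and each summand has gradient of norm at most $b\tau$. Thus $\|\nabla\bar{\mathcal H}_i-\nabla\mathcal H_i\|\le4b\tau N_k$ everywhere, however the records were chosen. For $\|g-g_*\|\le1$ we obtain
$$\langle\nabla\bar{\mathcal H}_i(g),g-g_*\rangle\ge cM\|g-g_*\|^2-\eta\|g-g_*\|,\qquad \eta=C\big(\sqrt{M\ell_k}+\tau N_k'\big).$$
By (10), $\eta<cM$. Convexity then places every minimizer within $\eta/(cM)$ of $g_*$.

Projection onto $S$ at most doubles the error, so $\|\hat\Theta_{k+1}-\Theta_*\|^2\le C\eta^2/(\sigma_k^2M^2)$. The definition of $\sigma_k$ and the bound $N_k'\le2N$ give (11). ∎

### 4.3 Regret Analysis

The first regret bound improves (1).

**Theorem 7.** Under Assumptions 1 and 2, for every $\Theta_*\in S$ and every $(N,\Lambda_x,\Lambda_u)$-attack with $\Lambda<\infty$, Algorithm 1 satisfies
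$$R_T\le C\Big(\sqrt{T\log(e/\delta)}+\min\{\Lambda_x,\Lambda_u\}^2\Big)$$
with probability at least $1-\delta$. In particular, if only states are altered, as in [1], then $R_T\le C\sqrt{T\log(e/\delta)}$ for all $N$ and $\Lambda_x$.

*Proof.* If the horizon ends during an experiment, let the experiment finish in the analysis. This can only increase $V_T$. By Lemmas 4 and 5, the two experiments contribute at most $C\Gamma^2$ to $V_T$.

The final gain is safe and lies within $C\epsilon$ of $K_*$. By (2) and (4), the remaining steps contribute at most $C\epsilon^2(\Gamma^2+T)$. Since $\epsilon\le1$ and $\epsilon^2T=a^2$, we get $V_T\le C\Gamma^2\le C(\Lambda^2+\sqrt{T\ell})$. Lemma 2 completes the proof. ∎

**Theorem 8.** Under Assumptions 1–3, for every $\Theta_*\in S$ and every $(N,\infty,\infty)$-attack, Algorithm 2 satisfies
$$R_T\le C\big(\sqrt{T\ell}+N\mathcal L\big)$$
with probability at least $1-\delta$. For conditionally symmetric noise, $N\mathcal L$ is replaced by $N\sqrt{\mathcal L}$.

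*Proof.* By (10), the right side of (11) is at most $C/\sqrt{C_2}\le\epsilon_0^2$. Each new gain is therefore safe, and Lemma 6 applies to all complete epochs by induction. The failure probabilities sum to at most $\frac14e^{-\ell}\sum_kM_k/T\le\delta/4$. The bound $\sum_t\|x_t\|^2\le CM_k$ also holds in the last epoch, by (2) and (4).

Epoch $k$ contributes at most $CM_k(\|\hat K_k-K_*\|^2+\sigma_k^2)$ to $V_T$. By Lemma 1 and (11),
$$V_T\le CM_0+C\sum_{k\text{ complete}}\Big(\sqrt{M_k\ell_k}+\frac{\tau N}{\sqrt{\mathcal L}}+\tau\sqrt{\mathcal L}\,N_k'\Big).$$
There are at most $2\mathcal L$ complete epochs, because $2^kN\le M_k\le T$. Since the lengths double, $\sum_k\sqrt{M_k\ell_k}\le C\sqrt{T\ell}$. Thus $V_T\le C(\sqrt{T\ell}+\tau N\sqrt{\mathcal L})$, and Lemma 2 applies. ∎

Define the *minimax regret* $\mathfrak R(T,N,\Lambda_x,\Lambda_u)$ as the infimum of those $r$ for which some controller achieves $\mathbb P(R_T>r)\le1/20$ for every $\Theta_*\in S$ and every $(N,\Lambda_x,\Lambda_u)$-attack.

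**Theorem 9 (main theorem).** Let Assumptions 1 and 3 hold, let $S$ have nonempty interior, and let $w_{t+1}$ be $\mathcal N(0,I)$ given $\mathcal F_t$. For all $T\ge T_0$, $1\le N\le T$ and $\Lambda_x,\Lambda_u\in[0,\infty]$,
$$c\ \le\ \frac{\mathfrak R(T,N,\Lambda_x,\Lambda_u)}{\sqrt T+\min\big\{\Lambda_x^2,\ \Lambda_u^2,\ N\sqrt{\log(eT/N)}\big\}}\ \le\ C .$$
Assumption 3 is not needed in the range $\Lambda^2\le\sqrt T+N\sqrt{\mathcal L}$.

*Proof.* The lower bound is Theorem 3. For the upper bound take $\delta=1/20$. Use Theorem 7 when $\Lambda^2\le\sqrt T+N\sqrt{\mathcal L}$, and Theorem 8 otherwise. ∎

The assumptions on $S$ hold, for example, for a small closed ball around any controllable and observable plant.

## 5 Conclusion

We have determined the minimax regret of LQ adaptive control under database attacks, up to factors independent of the horizon and the attack budgets. To force regret of larger order than $\sqrt T$, an attacker must be able to move both states and inputs by much more than $T^{1/4}$. It must also alter many more than $\sqrt{T/\log T}$ records. Attacks on the stored states alone do not change the order of the regret.

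The constants depend on the dimensions and on $S$, and we have not optimized them. Algorithm 1 uses a few inputs of size $T^{1/4}+\Lambda$, so input constraints would call for a different analysis. Unknown budgets remain open, as does the exact rate for very large alterations when no stabilizing gain is known.

## Appendix

This appendix proves Theorem 3. We first record the properties we need of the maximal reflection coupling [19, Section 2.4].

**Lemma 10.** Let $\mu\in\mathbb R^n$. Let $w\sim\mathcal N(0,I)$, and let $U$ be independent and uniform on $[0,1]$. If $U\le\exp(\mu^\top w-\|\mu\|^2/2)$, put $w'=w-\mu$. Otherwise let $w'$ be the reflection of $w$ in $\mu^\perp$. Put $d=\mu+w'-w$. Then:

1. $w'\sim\mathcal N(0,I)$ and $\mathbb P(d\ne0)\le\|\mu\|$.
2. For any fixed norm $|\cdot|$, we have $\mathbb E|d|=|\mu|$ and $\mathbb E|d|^2\le|\mu|^2+C|\mu|$.
3. For measurable $f\ge0$,
$$\mathbb E\big[\mathbf 1\{d\ne0\}(f(w)+f(w+d))\big]\le\|\mu\|e^{\|\mu\|^2/2}\big(\mathbb Ef(w)^2\big)^{1/2}.$$

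*Proof.* Assume $\mu\neq0$. Let $\varphi$ and $\varphi_\mu$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(\mu,I)$. In the first case, $d=0$ and $w$ has sub-density $\min\{\varphi,\varphi_\mu\}$. In the second, $w$ has sub-density $(\varphi-\varphi_\mu)_+$, and its mirror image $w+d$ has sub-density $(\varphi_\mu-\varphi)_+$. Hence $w+d\sim\mathcal N(\mu,I)$. Also $\mathbb P(d\neq0)$ is the total variation distance between the two Gaussians, which is at most $\|\mu\|$. This proves 1.

The left side of 3 equals $\int f|\varphi_\mu-\varphi|$. The claim follows from Cauchy–Schwarz and $\int(\varphi_\mu-\varphi)^2/\varphi=e^{\|\mu\|^2}-1$.

Finally, $d$ is a nonnegative multiple of $\mu$ with mean $\mu$, so $\mathbb E|d|=|\mu|$. Integrating along $\mu$ gives $\mathbb E\|d\|^2=4\mathbb E[Y|Y|]$, where $Y\sim\mathcal N(\theta,1)$ and $\theta=\|\mu\|/2$. As a function of $\theta$, the quantity $\mathbb E[Y|Y|]$ vanishes at $0$ and has derivative $2\mathbb E|Y|\le2\theta+2$. Thus $\mathbb E\|d\|^2\le\|\mu\|^2+4\|\mu\|$. Since $d$ is parallel to $\mu$, this proves 2. ∎

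**The plants.** Choose an interior point $\Theta_0=(A_0,B_0)$ of $S$ with $A_0\ne0$. Let $P_0$, $K_0$ and $F_0$ be its Riccati solution, optimal gain and optimal closed loop. For an $n\times m$ matrix $\Psi$ of norm one, set
$$\Theta_\Delta=(A_\Delta,B_\Delta)=(A_0-\Delta\Psi K_0,\ B_0+\Delta\Psi).$$
Then $A_\Delta+B_\Delta K_0=F_0$. The optimal closed loop of $\Theta_\Delta$ is $F_\Delta=F_0+B_\Delta(K_\Delta-K_0)$, and
$$P_\Delta=Q+K_\Delta^\top RK_\Delta+F_\Delta^\top P_\Delta F_\Delta,\qquad RK_\Delta+B_\Delta^\top P_\Delta F_\Delta=0 .$$
Differentiating at $\Delta=0$ gives, as in [5],
$$P'=0,\qquad K'=-(R+B_0^\top P_0B_0)^{-1}\Psi^\top P_0F_0.$$
If $F_0=0$, then $K_0=0$ and so $A_0=0$. Hence $F_0\ne0$, and we can fix $\Psi$ with $K'\ne0$. For all small $\Delta\ge0$ we then have
$$\Theta_\Delta\in S,\qquad c_1\Delta\le\|K_\Delta-K_0\|\le C\Delta.\tag{12}$$

Put
$$r=c_0\min\{\Lambda^2,N\sqrt{\mathcal L}\},\qquad C_4=65/c_1^2,\qquad r'=C_5r.$$
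The constant $C_5\ge1$ is fixed in (16). The small constant $c_0$ is chosen last, and no constant $C$ below depends on it. Since $\mathcal L\le T/N$, we have $r\le c_0T$ and $\log(T/r)\ge\mathcal L/2$. Until the final step of the proof, assume $r\ge\sqrt T$.

**The virtual run.** Fix a controller and run it on $\Theta_0$, without attack and with noise $w^0$. Denote its states, inputs and laws by $x_t^0,u_t^0,\pi_t$. Put $f_t(x)=\pi_t(x)-K_0x$, and define the truncations
$$\tilde f_t(x)=f_t(x)\,\mathbf 1\{\|f_t(x)\|^2\le r'\}\,\mathbf 1\Big\{\sum_{s<t}\|f_s(x_s^0)\|^2\le r'\Big\},\qquad \nu_t^0=\tilde f_t(x_t^0).$$
Then $\sum_t\|\nu_t^0\|^2\le2r'$ always. Hardy's inequality gives
$$\sum_{M=1}^T\Big(\frac1M\sum_{t<M}\mathbb E\|\nu_t^0\|\Big)^2\le8r'.$$
The sum of $1/M$ over integers $M\in[\sqrt{rT},T]$ is at least $\frac14\log(T/r)$. We can therefore fix such an $M$ for which, with $\Delta=\sqrt{C_4r/M}$,
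$$\Delta\sum_{t<M}\mathbb E\|\nu_t^0\|\le\frac{Cr}{\sqrt{\log(T/r)}}.\tag{13}$$
Since $\Delta\le\sqrt{C_4}\,(r/T)^{1/4}$, a small $c_0$ ensures that $\Delta\le1$ and that (12) applies.

**The discrepancy.** Let $U_1,U_2,\dots$ be uniform variables, independent of each other and of the virtual run. Starting from $d_0=0$, define
$$\nu_t^1=\begin{cases}\tilde f_t(x_t^0+d_t)&\text{if }\sum_{s<t}\|\nu_s^1\|^2\le r',\\ \nu_t^0&\text{otherwise,}\end{cases}$$
$$\mu_t=F_0d_t+B_\Delta(\nu_t^1-\nu_t^0)+\Delta\Psi\nu_t^0.$$
Obtain $(w_{t+1}^1,d_{t+1})$ by applying Lemma 10 to $(\mu_t,w_{t+1}^0,U_{t+1})$. We always have $\sum_t\|\nu_t^1\|^2\le4r'$.

Let $\mathcal G_t$ be generated by all the estimator's draws and by $(w_s^0,U_s)_{s\le t}$. The function $\tilde f_t$ and the vector $x_t^0-w_t^0$ are $\mathcal G_{t-1}$-measurable. Given $\mathcal G_{t-1}$, the vector $w_t^1$ is standard Gaussian. Write
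$$I_t=\mathbf 1\{d_t\ne0\},\qquad \eta_t=\|\nu_t^1-\nu_t^0\|,\qquad \langle X\rangle=\sum_{t<M}\mathbb EX_t.$$
Note that $\eta_t=0$ whenever $I_t=0$.

**Lemma 11.** We have $\langle\|d\|^2\rangle+\langle\eta^2\rangle\le Cr$ and $\langle I\rangle\le Cr/\sqrt{\log(T/r)}$.

*Proof.* *Step 1: energy.* The truncations give $\langle\eta^2\rangle\le Cr$. Choose a norm with $|F_0x|\le\rho_0|x|$ for some $\rho_0<1$. Then
$$|\mu_t|\le\rho_0|d_t|+C\eta_t+C\Delta\|\nu_t^0\|.\tag{14}$$
Take expectations and sum. Parts 1 and 2 of Lemma 10, together with (13), give
$$\langle I\rangle\le\langle\|\mu\|\rangle\le C\langle\eta\rangle+\frac{Cr}{\sqrt{\log(T/r)}}.\tag{15}$$
By Cauchy–Schwarz, $\langle\eta\rangle\le C\sqrt{r\langle I\rangle}$. Hence (15) implies $\langle\|\mu\|\rangle\le Cr$.

Squaring (14) and using Lemma 10 again gives, for some $\rho_1<1$,
$$\mathbb E|\mu_t|^2\le\rho_1\mathbb E|\mu_{t-1}|^2+C\,\mathbb E\big(|\mu_{t-1}|+\eta_t^2+\|\nu_t^0\|^2\big),\qquad \mu_{-1}=0.$$
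Thus $\langle\|\mu\|^2\rangle\le Cr$, and then $\langle\|d\|^2\rangle\le Cr$.

Put $h=\frac14\sqrt{\log(T/r)}$, which is at least $1$ for small $c_0$. By (15), it remains to prove $\langle\eta\rangle\le Cr/h$.

*Step 2: two sources of discrepancy.* Put $\kappa=e^{-2h^2}$ and $\bar\mu_t=\Delta\Psi\nu_t^0$. Define
$$J_t=\mathbf 1\{\|\mu_t\|>h\},\qquad \chi_t=\mathbf 1\{\|w_t^0\|\le1,\ U_t\le\kappa\},$$
$$b_t=\mathbf 1\big\{U_t>\exp(\bar\mu_{t-1}^\top w_t^0-\|\bar\mu_{t-1}\|^2/2)\big\}.$$
Starting from $I_0'=I_0''=0$, let
$$I_t'=(1-\chi_t)I_{t-1}'+\chi_tJ_{t-1},\qquad I_t''=(1-\chi_t)I_{t-1}''+b_t.$$
We claim that $I_t\le I_t'+I_t''$. There are three cases.

- If $I_{t-1}=0$, then $\mu_{t-1}=\bar\mu_{t-1}$, so $I_t=b_t$.
- If $\chi_t=1$, the coupling gives $d_t=0$ unless $J_{t-1}=1$. So $I_t\le J_{t-1}=I_t'$.
- If $I_{t-1}=1$ and $\chi_t=0$, the claim follows by induction.

The variable $\chi_t$ is independent of $\mathcal G_{t-1}$ and has mean $p\kappa$, where $p=\mathbb P(\|w_t^0\|\le1)$. Therefore $\mathbb EI_t'=(1-p\kappa)\mathbb EI_{t-1}'+p\kappa\,\mathbb EJ_{t-1}$, and
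$$\langle I'\rangle\le\langle J\rangle\le Cr/h^2.$$

Let $\mathcal V$ be generated by the estimator's draws and the whole sequence $w^0$. Put $q_t=\mathbb E[I_t''\mid\mathcal V]$. Then
$$q_t=\big(1-\kappa\mathbf 1\{\|w_t^0\|\le1\}\big)q_{t-1}+\mathbb E[b_t\mid\mathcal V],\qquad \mathbb E[b_t\mid\mathcal V]\le|\bar\mu_{t-1}^\top w_t^0|+\|\bar\mu_{t-1}\|.$$
Since $q_{t-1}$ is independent of $w_t^0$,
$$(\mathbb Eq_t^2)^{1/2}\le\sqrt{1-p\kappa}\,(\mathbb Eq_{t-1}^2)^{1/2}+2\Delta\big(\mathbb E\|\nu_{t-1}^0\|^2\big)^{1/2}.$$
Young's inequality gives $\langle q^2\rangle\le C\kappa^{-2}\Delta^2r$.

*Step 3: the bound on $\langle\eta\rangle$.* By Cauchy–Schwarz, the times $t$ with $I_{t-1}'+J_{t-1}\ge1$ contribute at most $C\sqrt{r/h^2}\,\sqrt r=Cr/h$ to $\langle\eta\rangle$.

At the other times we have both $\|\mu_{t-1}\|\le h$ and $\|\mu_{t-1}\|\le hI_{t-1}''+\Delta\|\nu_{t-1}^0\|$. Moreover,
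$$\eta_t\le I_t\big(\|\tilde f_t(x_t^0)\|+\|\tilde f_t(x_t^0+d_t)\|\big).$$
At these times, part 3 of Lemma 10 therefore gives
$$\mathbb E[\eta_t\mid\mathcal G_{t-1}]\le e^{h^2/2}\big(hI_{t-1}''+\Delta\|\nu_{t-1}^0\|\big)g_t,\qquad g_t^2=\mathbb E\big[\|\nu_t^0\|^2\mid\mathcal G_{t-1}\big].$$
The variable $g_t$ is $\mathcal V$-measurable, and $\langle g^2\rangle\le2r'$. In the expectation of the right side we may thus replace $I_{t-1}''$ by $q_{t-1}$. By Cauchy–Schwarz, these times contribute at most
$$Ce^{h^2/2}h\kappa^{-1}\Delta r\le Ce^{4h^2}\Delta\,\frac rh\le\frac{Cr}h,$$
because $e^{4h^2}=(T/r)^{1/4}$. ∎

**Proof of Theorem 3.** The *real run* applies the same controller, with the same draws, to the plant $\Theta_\Delta$ driven by $w^1$. Denote its records by $(x_t,u_t)$. After each step $t<M$, the attacker replaces $(x_t,u_t)$ by $(x_t^0,u_t^0)$ if its budgets allow, and otherwise leaves the record alone.

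This attack respects the budgets by construction. It is causal, since the attacker can sample $(w_t^0,U_t)$ from its conditional law given $w_t^1$ and the past.

Suppose that $\mathbb P(V_T\le r)\ge0.9$ in both runs, where each $V_T$ refers to that run's optimal gain. Let $v$ be a leading unit right singular vector of $K_\Delta-K_0$. For small $c_0$ and large $T_0$, each of the following events also has probability at least $0.9$:

- (a) $\sum_{t<M}I_t\le\min\{N,M/4\}$;
- (b) $\sum_{t<M}\big(\|d_t\|^2+\|K_0d_t+\nu_t^1-\nu_t^0\|^2\big)\le\Lambda^2$;
- (c) $\sum_{t\le M}\|w_t^1\|^2\le2nM$;
- (d) $|v^\top x_t^0|\ge1/2$ for at least $M/2$ indices $t<M$.

For (a) and (b), use Lemma 11 and Markov's inequality, together with
$$r/\sqrt{\log(T/r)}\le\sqrt2\,c_0N,\qquad r\le\sqrt{c_0}\,M,\qquad r\le c_0\Lambda^2.$$
Event (c) follows from Chebyshev's inequality. For (d), use Azuma's inequality and $\mathbb P(|v^\top x_t^0|\ge1/2\mid\mathcal G_{t-1})\ge0.6$.

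All six events thus hold together with positive probability, and we work on their intersection. By (4), (c) and (12), the real run satisfies
$$\sum_{t<M}\|u_t-K_0x_t\|^2\le2r+C\Delta^2M\le C_5r=r'.\tag{16}$$
This fixes $C_5$.

We show by induction on $t<M$ that both runs use the law $\pi_t$, and that
$$x_t=x_t^0+d_t,\qquad u_t^0=K_0x_t^0+\nu_t^0,\qquad u_t=K_0x_t+\nu_t^1.$$
Assume this for all earlier times. For $s<t$, the two records differ by $(d_s,\ K_0d_s+\nu_s^1-\nu_s^0)$, which vanishes when $I_s=0$. By (a) and (b), every replacement so far was within budget. The estimator has therefore read the same data in both runs, and it selects $\pi_t$.

Subtracting the dynamics gives $x_t-x_t^0=\mu_{t-1}+w_t^1-w_t^0=d_t$ for $t\ge1$, and both sides vanish at $t=0$. Finally, (16) and the bound $V_T\le r$ for the virtual run show that no truncation is in force. This gives the two formulas for the inputs and completes the induction.

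When $I_t=0$, the two runs have the same state and input. By (a), (d) and (12),
$$4r\ge\sum_{t<M:\,I_t=0}\|(K_\Delta-K_0)x_t^0\|^2\ge\frac{c_1^2\Delta^2M}{16}=\frac{65}{16}\,r,$$
which is a contradiction. Hence $\mathbb P(V_T>r)>0.1$ in one of the two runs. For that run, Lemma 2 with $\delta=0.01$ gives
$$\mathbb P\big(R_T\ge cr-C\sqrt T\big)\ge0.09.$$
This proves the theorem when $r\ge C_6\sqrt T$, for a large constant $C_6$.

For $r<C_6\sqrt T$, a lower bound of order $\sqrt T$ suffices. Consider $\Theta_0$ without attack. By (5) and the martingale central limit theorem, $R_T^\circ/\sqrt T$ converges in law to a centred Gaussian of variance at least $2\operatorname{tr}P_0^2>0$. This limit does not involve the controller. Lemma 2 gives $R_T\ge R_T^\circ-C$ with probability at least $0.99$. Hence $\mathbb P(R_T\ge c\sqrt T)\ge1/3$ for $T\ge T_0$. ∎
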